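# The Price of Tightness: How Far Unit-Norm Tight Frames Stay from Rankin's Optimum

Claude

*Autonomous unpublished manuscript*

## Abstract

For $D+2\le N\le 2D$, the smallest possible largest cosine of $N$ unit vectors in $\mathbb R^D$ is $0$. The minimizers of the orthogonality penalty are the unit-norm tight frames, and they can reach this value only when $k=N-D$ divides $D$. We ask how far they must stay from it otherwise. Let $r$ be the distance from $D$ to the nearest multiple of $k$, and put $X=rk^2/N^2$. We prove that every such frame has a pair with cosine at least $c\min(X^{1/2},X^{1/4})/N$, for an absolute constant $c>0$.

Explicit frames match this bound up to a constant in two regimes. The optimum has order $k^{3/2}/N^2$ when $k$ is at most a small constant times $N^{2/3}$ and $r$ is at least a constant fraction of $k$. It has order $k/N^2$ when $D\equiv1\pmod k$. At a fixed rational redundancy $N/D\in(1,2)$ not of the form $1+1/m$, the optimum is $\Omega(D^{-3/4})$, and it is $O(D^{-2/3})$ for infinitely many $D$; this gap remains open. At a fixed redundancy $1+1/m$, we show that $D^{-3/4}$ is the sharp threshold below which a tight frame must be close to an orthogonal sum of regular simplices.

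## 1 Introduction

A classifier built on a vision–language model represents $N$ classes by unit vectors $t_1,\dots,t_N\in\mathbb R^D$, with Gram matrix $S=(s_{ij})$. O-TPT (Sharifdeen et al., 2025) spreads these vectors by penalizing $S-I$. In the Frobenius norm and for $N\ge D$, the minimizers are exactly the *unit-norm tight frames*, which satisfy $\sum_i t_it_i^\top=\frac ND I$ and always exist (Benedetto & Fickus, 2003). The best separation that a minimizer can offer is therefore the *tight level*

$$\tau(N,D)=\min\Big\{\max_{i\ne j}s_{ij}\ :\ t_1,\dots,t_N\text{ is a unit-norm tight frame of }\mathbb R^D\Big\}.$$

Without tightness the minimum is the attainable level $c^\star(N,D)$, which is $0$ for $D+2\le N\le2D$ (Rankin, 1955).

The AGI-TPT paper (Anonymous, 2027, Proposition D.1(iv)) finds an arithmetic obstruction in this range: $\tau(N,D)=0$ if and only if $N-D$ divides $D$. It does not say how large $\tau$ is when divisibility fails. Its proof splits the vectors into mutually orthogonal components, and this splitting is lost as soon as one cosine is positive. We know of no earlier bound that measures the obstruction. We give one for every pair $(N,D)$ in the range, together with constructions that limit how far it can be improved.

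**Contributions.**

- *A lower bound.* A nonzero remainder forces an acute pair, with a cosine that is polynomial in $r$, $k$ and $1/N$ (section 3).
- *Matching frames.* The bound has the right order in the first two regimes of table 1 (section 4.1).
- *Fixed redundancy.* Every rational redundancy is realized, in infinitely many dimensions, by tight frames with largest cosine $O(D^{-2/3})$ (section 4.2).
- *A sharp structural threshold.* At redundancy $1+1/m$, largest cosine $o(D^{-3/4})$ forces an approximate simplex decomposition, and $O(D^{-3/4})$ does not (section 5).

Table 1: **The tight level, up to constants.** The constants may depend on the fixed $\epsilon$ or the fixed rational $\rho$. The constant $c_0$ is absolute.

| Regime | Lower bound | Upper bound |
|---|---|---|
| $k^3\le c_0N^2$ and $r\ge\epsilon k$ | $k^{3/2}/N^2$ | $k^{3/2}/N^2$ |
| $2\le k\le D$ and $D\equiv1\pmod k$ | $k/N^2$ | $k/N^2$ |
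| $N/D=\rho\in(1,2)$ and $\frac1{\rho-1}\notin\mathbb Z$ | $D^{-3/4}$ | $D^{-2/3}$, infinitely often |

## 2 Setup, and what the complement shows

**Notation.** Except where stated otherwise, $2\le k\le D$ and

$$k=N-D,\qquad r=\operatorname{dist}(D,k\mathbb Z),\qquad q=N/k,\qquad\theta=1/q .$$

Thus $q\ge2$ and $\operatorname{dist}(q,\mathbb Z)=r/k$. A *frame* always means a unit-norm tight frame. Its largest cosine is denoted by $\alpha$, and $\alpha\ge0$ by Rankin's bound. We put

$$L=\alpha N,\qquad\lambda=1+L,\qquad J=\mathbf 1\mathbf 1^\top .$$

Inequalities between vectors or matrices are entrywise, as is the positive part $(\cdot)_+$. The letters $c$ and $C$ denote positive absolute constants.

**The complement.** Unit vectors form a frame exactly when $\frac DNS$ is an orthogonal projection of rank $D$. Hence

$$P=I-\tfrac DNS\tag{1}$$

is an orthogonal projection of rank $k$ with constant diagonal $\theta$, and every such projection comes from a frame. Off the diagonal, $s_{ij}=-\frac NDP_{ij}$. In particular $P\ge-\alpha J$.

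The numbers $g_{ij}=P_{ij}/\theta$ are the cosines of unit vectors $x_1,\dots,x_N\in\mathbb R^k$, called the *Naimark complement*. When $\alpha=0$, these vectors form an orthonormal basis repeated $q$ times, so $q$ is an integer. The frame is then a *simplex sum*: $k$ centred regular simplices with $q$ vertices each, in mutually orthogonal subspaces.

## 3 Why a remainder forces an acute pair

**Theorem 1 (Lower bound).** *Let $2\le k\le D$. Every frame satisfies $r\le Cq^2L^2(1+L)^2$. Consequently,*

$$\tau(N,D)\ \ge\ \frac cN\min\big(X^{1/2},X^{1/4}\big),\qquad X=\frac{rk^2}{N^2}.$$

The proof has three steps. Together they show that, when $\alpha$ is small, a typical $x_i$ lies in a cluster whose size is close to $q$.

### 3.1 Step 1: one pair

Put $y=P\mathbf 1+(1+2L)\mathbf 1$.

**Lemma 2 (No intermediate cosines; proof in appendix A.1).** *If $g_{ij}>0$, then*

$$g_{ij}(1-g_{ij})^2\le9q^2\alpha\,y_iy_j .$$

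When the right side is small, $x_i$ and $x_j$ are nearly orthogonal or nearly equal. The reason is that the range of an almost nonnegative projection is almost closed under taking positive parts. We apply this to $P(g_{ij}e_i-e_j)$, whose $i$-th coordinate vanishes.

### 3.2 Step 2: all pairs

**Proposition 3 (Total defect; proof in appendix A.2).**

$$\sum_{i,j}P_{ij}^2(1-g_{ij})^3\le256\,qL^2\lambda^2 .$$

Individual entries of $y$ can be large, so the proof controls them on average. No symmetry or centring of the frame is assumed.

### 3.3 Step 3: counting a cluster

Let $C_i^\circ$ and $C_i$ be the sets of $j$ for which the angle between $x_i$ and $x_j$ is at most $15^\circ$ and at most $30^\circ$, respectively. Define

$$\phi_i=\theta\sum_{j\notin C_i^\circ}g_{ij}^2,\qquad\Phi=\sum_i\phi_i,\qquad\ell_i=\sum_{j\in C_i,\ l\notin C_i}P_{jl}^2 .$$

Proposition 3 gives

$$\Phi\le256\,(1-\cos15^\circ)^{-3}\,q^2L^2\lambda^2 .\tag{2}$$

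**Lemma 4 (Cluster sizes; proof in appendix A.3).** *We have $\sum_i\ell_i\le\frac83\Phi$, and for every $i$,*

$$1-\phi_i\le\theta|C_i^\circ|\le\theta|C_i|\le1+\tfrac32\ell_i .$$

*Proof of theorem 1.* Since $|C_i|$ is an integer,

$$\frac rN=\theta\operatorname{dist}(q,\mathbb Z)\le\big|\theta|C_i|-1\big|\le\phi_i+\tfrac32\ell_i .$$

Summing over $i$ gives $r\le5\Phi$, and (2) gives the first claim. It follows that $X=r/q^2\le4C\max(L^2,L^4)$, which is the second. □

## 4 How close tight frames can get

### 4.1 Matching the lower bound

**Theorem 5 (Upper bounds; proof in appendix B.1).** *Let $2\le k\le D$.*

(i) *If $D\equiv1\pmod k$, then $\tau(N,D)\le\dfrac{k}{D(N-1)}$.*

(ii) *There is an absolute constant $c_0\in(0,1)$ such that $\tau(N,D)\le Ck^{3/2}/N^2$ whenever $k^3\le c_0N^2$.*

We build the complement from $k$ equal clusters and some leftover vectors with nonnegative coordinates. To restore tightness, the cluster directions tilt away from each other. This tilt is the only source of acute pairs in the frame. In (ii), a Sidon set spreads it evenly over the pairs of clusters.

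In both cases $X\le1$, so theorem 1 applies with the exponent $\frac12$.

**Corollary 6 (Order of the tight level).** *Let $2\le k\le D$. If $k^3\le c_0N^2$, then*

$$c\sqrt{\frac rk}\cdot\frac{k^{3/2}}{N^2}\ \le\ \tau(N,D)\ \le\ C\,\frac{k^{3/2}}{N^2}.$$

*If $D\equiv1\pmod k$, then $ck/N^2\le\tau(N,D)\le Ck/N^2$, with no further restriction on $k$.*

The first pair of bounds matches when $r\ge\epsilon k$. For large $k$, this excludes a fraction of about $2\epsilon$ of the residues of $D$.

### 4.2 Fixed redundancy

If the order $k^{3/2}/N^2$ persisted up to $k$ proportional to $N$, the tight level would be of order $N^{-1/2}$ there. The next construction rules this out.

**Theorem 7 (Sign-correcting lift; proof in appendix B.2).** *Let $N_0>D_0\ge1$ and $n=2^\nu$ with $\nu\ge N_0$. Then*

$$\tau(N_0n^3,D_0n^3)\le2/n^2 .$$

We tensor each vector of a small frame with its own orthonormal basis. Between any two of these bases, all large inner products have one sign. We can prescribe that sign separately for every pair.

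**Corollary 8 (Fixed redundancy).** *Let $\rho>1$ be rational. Then $\tau(\rho D,D)\le C_\rho D^{-2/3}$ for infinitely many $D$. If also $\rho<2$ and $\frac1{\rho-1}\notin\mathbb Z$, then $\tau(\rho D,D)\ge c_\rho D^{-3/4}$ whenever $\rho D$ is an integer.*

*Proof.* For the first claim, take $N_0/D_0=\rho$ in theorem 7. For the second, $r/k$ and $k/N$ are positive constants, so $X$ is proportional to $D$ in theorem 1. □

For $\rho>2$ the exponent $\frac23$ is optimal, because Balla (2023, Theorem 1) proves that

$$c^\star(2D+j,D)\ge\frac{(8j/27+1)^{1/3}-1}{2D+j}.$$

At such redundancies, and along the dimensions of theorem 7, tightness costs only a constant factor.

## 5 When the simplices are forced

If $k$ divides $D$, then $\tau=0$, and the same argument describes the frames that come close to this value.

**Theorem 9 (Stability and its threshold; proof in appendix C).** *Let $q\ge2$ be an integer, $N=qk$ and $D=(q-1)k$, with $k\ge2$.*

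(i) *For every frame there is a simplex sum whose Gram matrix $S^\circ$ satisfies*

$$\|S-S^\circ\|_F^2\le Cq^2L^2(1+L)^2 .$$

(ii) *If $k=n^2+n+1$ for a prime power $n$, there is a frame with $\alpha\le n^{-3/2}/(q-1)$ such that, for every simplex sum,*

$$\|S-S^\circ\|_F^2\ge(1-n^{-1/2})^2\,\frac k{q-1}.$$

Fix $q$. By (i), $\alpha=o(N^{-3/4})$ implies $\|S-S^\circ\|_F^2=o(N)$, which is negligible against $\|S\|_F^2=N^2/D$. By (ii), $\alpha=O(N^{-3/4})$ allows a squared distance of order $N$. In particular, the power $L^4$ in (2) cannot be lowered.

## 6 Related work

**The exact case.** The divisibility criterion comes from Anonymous (2027), whose proof rests on the classical block structure of Rankin's optimal codes. Under (1), it corresponds to the known structure of nonnegative idempotent matrices (Flor, 1969). Splitting a linear dependence into positive and negative parts is the standard tool there. Lemma 2 is a quantitative version of that idea.

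**Codes near a right angle.** Bukh & Cox (2020) study $D+k$ nearly orthogonal vectors through a dual problem in $\mathbb R^k$. They bound the largest *absolute* cosine, which does not detect our obstruction. Balla (2023) bounds the largest signed cosine for $N>2D$. We follow him in controlling the $\ell_1$ norms of rows on average and in testing the Gram matrix on nonnegative vectors. His conclusion comes from a rank inequality that gives no positive bound for $N\le2D$. Ours comes from the integrality of cluster sizes.

**Graphs.** Jin et al. (2025, Theorems 1.4 and 1.6) show that a large $v$-vertex graph whose least eigenvalue is at least $-v^{1/4-\epsilon}$ is close to a union of cliques. They deduce an integrality condition on the density of regular graphs. Our problem is analogous, with the matrix product and the entrywise product exchanged. Their matrix is entrywise idempotent and almost positive semidefinite, while ours is idempotent and almost entrywise nonnegative. Their theorem suggested the exponent, but our proofs do not use it.

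**Constructions.** Codes with largest cosine of order $D^{-2/3}$ go back to Sidelnikov (1971). The character sums in theorem 7 are modelled on the pencils of conics of Denniston (1969). Passing from symmetric designs to orthogonal maps, as in theorem 9(ii), is standard; see Kodalen (2019) for linked versions. What theorem 7 adds is the free choice of a sign for each pair of bases.

## 7 Limitations and conclusion

**Limitations.** The results concern free class vectors and exactly tight frames. The proof gives $C\approx3\cdot10^7$ in theorem 1, so the lower bound has no numerical value at CLIP's dimensions. Below redundancy $2$, the nonzero orders that we determine are those of corollary 6. In particular, we do not close the gap between $D^{-3/4}$ and $D^{-2/3}$.

Raising the lower bound would have consequences for strongly regular graphs. Consider such graphs with $v\to\infty$ vertices, valency $d$, bounded $\mu\ge1$, and restricted eigenvalues $e_1>0>e_2$ with $e_1/|e_2|\to\gamma>1$. By the standard parameter identities (Brouwer & Van Maldeghem, 2022), the $e_2$-eigenspace gives a frame with $D/k\to\gamma$ and

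$$\alpha=\frac{-1-e_2}{v-d-1}=\Theta(v^{-3/4}).$$

Improving theorem 1 by an unbounded factor, uniformly for $r$ proportional to $N$, would exclude all such families with $\gamma\notin\mathbb Z$. We know of no theorem that does so.

**Conclusion.** The divisibility obstruction costs a polynomially small amount of separation. For $k^3\le c_0N^2$ and $r\ge\epsilon k$, the cost has order exactly $k^{3/2}/N^2$. At a fixed redundancy $1+1/m$, the simplex structure behind the obstruction survives up to cosines of order $D^{-3/4}$ and no further.

## References

Anonymous. AGI-TPT: Adaptive geometry-informed test-time prompt tuning for calibrated zero-shot vision-language models. Submission to ICLR, 2027.

I. Balla. Small codes. arXiv:2305.19047, 2023.

J. J. Benedetto and M. Fickus. Finite normalized tight frames. *Adv. Comput. Math.*, 18:357–385, 2003.

A. E. Brouwer and H. Van Maldeghem. *Strongly Regular Graphs*. Cambridge University Press, 2022.

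B. Bukh and C. Cox. Nearly orthogonal vectors and small antipodal spherical codes. *Israel J. Math.*, 238:359–388, 2020.

R. H. F. Denniston. Some maximal arcs in finite projective planes. *J. Combin. Theory*, 6:317–319, 1969.

P. Erdős and P. Turán. On a problem of Sidon in additive number theory, and on some related problems. *J. London Math. Soc.*, 16:212–215, 1941.

P. Flor. On groups of non-negative matrices. *Compositio Math.*, 21:376–382, 1969.

Z. Jin, A. Milojević, I. Tomon, and S. Zhang. From small eigenvalues to large cuts, and Chowla's cosine problem. arXiv:2509.03490, 2025.

B. G. Kodalen. Linked systems of symmetric designs. *Algebraic Combinatorics*, 2:119–147, 2019.

R. A. Rankin. The closest packing of spherical caps in $n$ dimensions. *Proc. Glasgow Math. Assoc.*, 2:139–144, 1955.

A. Sharifdeen, M. A. Munir, S. Baliah, S. Khan, and M. H. Khan. O-TPT: Orthogonality constraints for calibrating test-time prompt tuning in vision-language models. In *CVPR*, pp. 19942–19951, 2025.

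V. M. Sidelnikov. On mutual correlation of sequences. *Soviet Math. Dokl.*, 12:197–201, 1971.

## A Proofs for the lower bound

Put

$$A=P+\alpha J\ge0,\qquad p=P\mathbf 1,\qquad d=A\mathbf 1=p+L\mathbf 1\ge0 .$$

Then $y=d+\lambda\mathbf 1$, and the operator norm of $A$ is at most $\lambda$. Since $Pp=p$ and $\mathbf 1^\top p\le N$,

$$Ad=\lambda p+(\alpha\mathbf 1^\top p+L^2)\mathbf 1\le\lambda d.\tag{3}$$

### A.1 No intermediate cosines (lemma 2)

*Proof.* Write $g=g_{ij}\in(0,1]$ and $E=\alpha y_iy_j$. Let $u=Ae_i$ and $v=Ae_j$. These vectors are nonnegative, with sums $d_i$ and $d_j$. Define

$$h=(gu-v)_+,\qquad w=(v-gu)_+,\qquad h'=(gv-u)_+ .$$

Then $0\le h\le gu$, $0\le w\le v$ and $h^\top w=0$. Also

$$h-w=P(ge_i-e_j)-(1-g)\alpha\mathbf 1 .$$

The $i$-th coordinate of the right side is $-(1-g)\alpha\le0$, so $h_i=0$.

*The vector $h$ is near the range of $P$.* Let $Q=I-P$. The last display gives $Q(h-w)=(1-g)\alpha(p-\mathbf 1)$. Pair this with $h$, and use $P\ge-\alpha J$, $p-\mathbf 1\le d$ and (3):

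$$\begin{aligned}\|Qh\|^2&=-h^\top Pw+(1-g)\alpha\,h^\top(p-\mathbf 1)\\&\le\alpha\|h\|_1\|w\|_1+\alpha\,h^\top d\\&\le\alpha g\,d_id_j+\alpha g\,(Ad)_i\\&\le\alpha g\,d_i(d_j+\lambda)\ \le\ gE .\end{aligned}$$

Since $h_i=0$, we have $(Ph)_i=-(Qh)_i$. Therefore

$$u^\top h=(Ph)_i+\alpha\|h\|_1\le\sqrt{gE}+\alpha gd_i .$$

Exchanging $i$ and $j$ and adding gives

$$u^\top h+v^\top h'\le2\sqrt{gE}+g\alpha(d_i+d_j).\tag{4}$$

*A lower bound for the same quantity.* For numbers $a,b\ge0$,

$$a(ga-b)_++b(gb-a)_+\ \ge\ g(a-b)^2-(1-g)ab .$$

To check this, assume $a\ge b$ by symmetry. The left side is at least $ga^2-ab$, which exceeds the right side by $gb(a-b)\ge0$.

Apply the inequality to each coordinate of $u$ and $v$. We have $\|u-v\|^2=2\theta(1-g)$ and

$$u^\top v=g\theta+\alpha(p_i+p_j+L)\le g\theta+\alpha(d_i+d_j).$$

Hence

$$u^\top h+v^\top h'\ge\theta g(1-g)-(1-g)\alpha(d_i+d_j).\tag{5}$$

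*Conclusion.* Since $y\ge d+\mathbf 1$, we have $d_i+d_j\le y_iy_j$. So (4) and (5) give

$$\theta g(1-g)\le2\sqrt{gE}+E .$$

If $E\le g$, the right side is at most $3\sqrt{gE}$, and so $\theta^2g(1-g)^2\le9E$. If $E>g$, that inequality is immediate. □

### A.2 Total defect (proposition 3)

*Proof.* Define $B_{ij}=(P_{ij})_+(1-g_{ij})$. The matrix $B$ is symmetric and $0\le B\le A$.

Since $\sum_jP_{ij}^2=\theta$, we have $\sum_jP_{ij}(1-g_{ij})=p_i-1$. Each negative term of this sum is at least $-2\alpha$. Hence

$$0\le B\mathbf 1\le z,\qquad z:=p+(2L-1)\mathbf 1=y-2\cdot\mathbf 1 .$$

Put $\sigma=N-\mathbf 1^\top p=\|\mathbf 1-p\|^2\ge0$. Then $0\le\mathbf 1^\top z=2NL-\sigma$, so both $\sigma$ and $\mathbf 1^\top z$ are at most $2NL$. It follows that

$$\|z\|^2=\sigma-4L\sigma+4NL^2\le4NL\lambda .$$

As $z\ge0$, we have $z^\top Bz\le z^\top Az\le\lambda\|z\|^2$. Therefore

$$y^\top By=z^\top Bz+4z^\top B\mathbf 1+4\cdot\mathbf 1^\top B\mathbf 1\le(\lambda+4)\|z\|^2+8NL\le28NL\lambda^2 .$$

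If $g_{ij}>0$, lemma 2 gives

$$P_{ij}^2(1-g_{ij})^3=B_{ij}\,\theta g_{ij}(1-g_{ij})^2\le9q\alpha\,B_{ij}y_iy_j .$$

These terms sum to at most $252qL^2\lambda^2$. Each remaining term is at most $8\alpha^2$, so the remaining terms sum to at most $8L^2\le4qL^2\lambda^2$. □

### A.3 Cluster sizes (lemma 4)

*Proof.* For each $i$ we have $\theta\sum_jg_{ij}^2=1$. Since $g_{ij}^2\le1$ always and $g_{ij}^2\ge\frac34$ on $C_i$,

$$1-\phi_i\le\theta|C_i^\circ|\le\theta|C_i|\le\tfrac43 .$$

We bound $\ell_i$ one row at a time. Suppose first that $j\in C_i^\circ$. By the triangle inequality for angles, $l\notin C_i$ implies $l\notin C_j^\circ$, so row $j$ contributes at most $\theta\phi_j$. If instead $j\in C_i\setminus C_i^\circ$, row $j$ contributes at most $\theta\le\frac43\theta g_{ij}^2$. Thus

$$\ell_i\le\theta\sum_{j\in C_i^\circ}\phi_j+\tfrac43\phi_i .$$

Each $j$ lies in exactly $|C_j^\circ|\le\frac43q$ of the sets $C_i^\circ$. Summing over $i$ gives $\sum_i\ell_i\le\frac83\Phi$.

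Let $M$ be the principal submatrix of $P$ on $C_i$, and put $a=\operatorname{tr}M=\theta|C_i|$. The eigenvalues of $M$ lie in $[0,1]$, and $P^2=P$ gives $\ell_i=a-\operatorname{tr}M^2$.

If $a\le1$, the last inequality of the lemma is immediate. If $1<a\le\frac43$, convexity gives $\operatorname{tr}M^2\le1+(a-1)^2$. Hence $\ell_i\ge(a-1)(2-a)\ge\frac23(a-1)$. □

## B Proofs for the constructions

### B.1 Clusters and leftover vectors (theorem 5)

**Lemma B.1 (Assembly).** *Let $N=nk+m$ with $n,m\ge1$. Let $Z\ge0$ be an $m\times k$ matrix of operator norm at most $1$, whose rows have squared norm $\theta$ and whose columns have squared norm $m/N$. If $Z(I-Z^\top Z)^{1/2}\ge0$, then*

$$\tau(N,D)\le\frac N{Dn}\max_{a\ne b}(Z^\top Z)_{ab}.$$

*Proof.* Put $R=(I-Z^\top Z)^{1/2}$. Stack $n$ copies of $R/\sqrt n$ and one copy of $Z$ into an $N\times k$ matrix $V$. Then $V^\top V=I$. The rows of $R/\sqrt n$ have squared norm $(1-m/N)/n=\theta$. So $P=VV^\top$ is a projection of rank $k$ with constant diagonal $\theta$.

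The blocks of $P$ are $(I-Z^\top Z)/n$, the matrix $ZR/\sqrt n$ and its transpose, and $ZZ^\top$. Only the first kind has negative entries. The claim follows from (1). □

*Proof of theorem 5(i).* Take $m=1$, $n=(N-1)/k$ and $Z=N^{-1/2}\mathbf 1^\top$. Then $Z(I-Z^\top Z)^{1/2}=\sqrt{1-\theta}\,Z\ge0$ and $(Z^\top Z)_{ab}=1/N$. Apply lemma B.1. □

**Lemma B.2 (Spread leftovers).** *There is an absolute constant $K\ge2$ with the following property. For $2\le k\le m<2k$, there is an $m\times k$ matrix $Y$ with unit rows and with columns of squared norm $m/k$ such that*

$$Y_{la}\ge k^{-3/4},\qquad\sum_aY_{la}\le Kk^{1/4},\qquad(Y^\top Y)_{ab}\le Kk^{-1/2}\quad(a\ne b).$$

*Proof.* For $k\le3$, take all entries equal to $k^{-1/2}$. Now let $k\ge4$, and index the columns by $0,\dots,k-1$.

*Exact marginals.* Divide $[0,1]$ into $m$ equal intervals $I_l$, and also into $k$ equal intervals $I'_x$. Put $F_{lx}=m\,|I_l\cap I'_x|$. The rows of $F$ sum to $1$ and its columns sum to $m/k$. Each row is supported on at most two consecutive columns, and each column on at most three rows.

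*Spreading.* Put $k_0=\lceil k/2\rceil$ and $k_1=\lfloor k/2\rfloor$. By Erdős & Turán (1941), the set $\{0,\dots,k_1-1\}$ contains a Sidon set of size $2s$ with $s=\Theta(\sqrt k)$. This means that its nonzero differences are all distinct. Split it into two sets $\Sigma_0$ and $\Sigma_1$ of size $s$. For a column $x=2j+\nu$ with $\nu\in\{0,1\}$, define

$$\mathcal B_x=\{\,2\big((j+e)\bmod k_\nu\big)+\nu\ :\ e\in\Sigma_\nu\,\}.$$

Let $H_{xa}=1/s$ for $a\in\mathcal B_x$, and $H_{xa}=0$ otherwise. The matrix $H$ is doubly stochastic, so $\pi=FH$ has the same row and column sums as $F$. The entries of $\pi$ are at most $1/s$. Each row has at most $2s$ nonzero entries, and each column has at most $3s$.

*Two columns $a\ne b$ of $\pi$ share at most $36$ rows.* A shared row $l$ gives columns $x,x'$ in the support of row $l$ of $F$, with $a\in\mathcal B_x$, $b\in\mathcal B_{x'}$ and $|x-x'|\le1$. Let $e$ and $e'$ be the corresponding shifts. If $e=e'$, then $x$ and $x'$ have the same parity, so $x=x'$ and $a=b$. Hence $e\ne e'$.

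We have $a-x-2e\in\{0,-2k_\nu\}$, where $\nu$ is the parity of $a$, and likewise for $b$. So $e-e'$ takes at most $3\cdot2\cdot2=12$ values. Each value determines $e$ by the Sidon property, and the pair $(a,e)$ determines $x$. Each $x$ allows at most three rows $l$.

*A dense floor.* Define $Y\ge0$ by

$$Y_{la}^2=(1-k^{-1/2})\pi_{la}+k^{-3/2}.$$

The row and column norms are as required, and $k^{-3/4}\le Y_{la}\le\sqrt{\pi_{la}}+k^{-3/4}$. Consequently, for $a\ne b$,

$$\sum_aY_{la}\le2\sqrt s+k^{1/4},\qquad(Y^\top Y)_{ab}\le\frac{36}s+6\sqrt s\,k^{-3/4}+2k^{-1/2}.$$

Since $s=\Theta(\sqrt k)$, the lemma follows. □

*Proof of theorem 5(ii).* Take $c_0=1/(4K^4)$, so that $\theta\sqrt k\le1/(2K^2)$. Write $N=nk+m$ with $k\le m<2k$. Then $m/N<2\theta\le\frac14$ and $n\ge q/2$.

Put $Z=\sqrt\theta\,Y$, with $Y$ from lemma B.2. It has the row and column norms that lemma B.1 requires. Write

$$I-Z^\top Z=(1-m/N)(I-E).$$

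The matrix $E$ has zero diagonal and entries in $[0,\eta]$, where $\eta=2K\theta k^{-1/2}$. Its operator norm is at most $k\eta\le1/K<1$. In particular $Z$ has operator norm at most $1$.

The binomial series gives $(I-E)^{1/2}=I-\sum_{j\ge1}b_jE^j$, with $b_j\ge0$ and $\sum_jb_j=1$. The entries of $E^j$ are nonnegative and at most $\eta(k\eta)^{j-1}\le\eta$. Every entry of $Y(I-E)^{1/2}$ is therefore at least

$$k^{-3/4}-Kk^{1/4}\eta=k^{-3/4}(1-Kk\eta)\ge0 .$$

Lemma B.1 now gives $\tau(N,D)\le4\theta\cdot K\theta k^{-1/2}=4Kk^{3/2}/N^2$. □

### B.2 The sign-correcting lift (theorem 7)

Let $\mathbb F$ be the field with $n=2^\nu$ elements, and let $\psi(z)=(-1)^{\operatorname{Tr}z}$, where $\operatorname{Tr}$ is the trace to $\mathbb F_2$. For a polynomial $f(x)=\beta x_1x_2+ux_1+vx_2$ on $\mathbb F^2$, define a function on $\mathbb F^2\times\mathbb F$ by

$$\chi_f(x,y)=\begin{cases}\psi(f(x/y)),&y\ne0,\\ \psi(f(x)),&y=0.\end{cases}$$

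It takes values $\pm1$ and satisfies $\chi_f\chi_{f'}=\chi_{f+f'}$.

**Lemma B.3 (One-sided spectrum).** *If $\beta\ne0$, then for every $\zeta\in\mathbb F^3$,*

$$\psi(uv/\beta)\sum_{z\in\mathbb F^3}\chi_f(z)\psi(\zeta\cdot z)\ge-2n .$$

*Proof.* Write $\zeta=(\xi,\eta)$ with $\xi\in\mathbb F^2$. Summing over $x_2$ first gives

$$\sum_{x\in\mathbb F^2}\psi(f(x)+\xi\cdot x)=n\,\psi\big((u+\xi_1)(v+\xi_2)/\beta\big).$$

So the plane $y=0$ contributes $\pm n$. For $y\ne0$, replace $x$ by $yx$. That plane contributes

$$n\,\psi\big(\eta y+(u+y\xi_1)(v+y\xi_2)/\beta\big)=n\,\psi(uv/\beta)\,\psi(c_1y+c_2y^2),$$

where $c_1$ and $c_2$ do not depend on $y$. In characteristic $2$, the map $y\mapsto\psi(c_1y+c_2y^2)$ is an additive character. Its sum over $y\ne0$ is therefore $n-1$ or $-1$. □

*Proof of theorem 7.* Take any frame $t_1,\dots,t_{N_0}$ of $\mathbb R^{D_0}$, with cosines $s_{ab}$. Since $\nu\ge N_0$, we can choose $\beta_1,\dots,\beta_{N_0}\in\mathbb F$ linearly independent over $\mathbb F_2$. The trace form is nondegenerate, so there are $v_1,\dots,v_{N_0}\in\mathbb F$ such that

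$$\psi(\beta_av_b)=-1\quad\text{exactly when }a<b\text{ and }s_{ab}>0 .$$

Put $f_a(x)=\beta_ax_1x_2+\beta_a^2x_1+v_ax_2$. For $\zeta\in\mathbb F^3$, define

$$\omega_{a,\zeta}(z)=n^{-3/2}\chi_{f_a}(z)\psi(\zeta\cdot z).$$

For each $a$, these functions form an orthonormal basis of $\mathbb R^{\mathbb F^3}$. The $N_0n^3$ unit vectors $t_a\otimes\omega_{a,\zeta}$ thus have frame operator $\sum_at_at_a^\top\otimes I=\frac{N_0}{D_0}I$. Distinct vectors with the same $a$ are orthogonal.

Let $a<b$. The polynomial $f_a+f_b$ has $\beta=\beta_a+\beta_b\ne0$, $u=\beta^2$ and $v=v_a+v_b$. Its sign in lemma B.3 is

$$\sigma_{ab}=\psi\big((\beta_a+\beta_b)(v_a+v_b)\big)=\psi(\beta_av_b).$$

By the choice of $v_b$, we have $s_{ab}=-\sigma_{ab}|s_{ab}|$. Lemma B.3 then gives

$$\langle t_a\otimes\omega_{a,\zeta},\,t_b\otimes\omega_{b,\zeta'}\rangle=-|s_{ab}|\,\sigma_{ab}\langle\omega_{a,\zeta},\omega_{b,\zeta'}\rangle\le2/n^2.\qquad\square$$

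## C Proofs for stability

*Proof of theorem 9(i).* Call $i$ *good* if $\phi_i+\frac32\ell_i<\theta$. By lemma 4, at most $5q\Phi$ indices are not good. Since $q$ is an integer, the same lemma shows that a good $i$ has $C_i^\circ=C_i$ and $|C_i|=q$.

Suppose that $i$ and $j$ are good and that $C_i\cap C_j\ne\emptyset$. A common element is within $15^\circ$ of both $x_i$ and $x_j$, so $j\in C_i=C_i^\circ$. Then $C_j=C_j^\circ\subseteq C_i$, and the two sets are equal.

The distinct sets $C_i$ with $i$ good are thus disjoint blocks of size $q$, and they cover all good indices. Split the uncovered indices arbitrarily into further blocks of size $q$. There are at most $5\Phi$ of these.

Let $\Pi$ have entries $\theta$ within blocks and $0$ elsewhere. It is a projection of rank $k$, and $S^\circ=\frac ND(I-\Pi)$ is the Gram matrix of a simplex sum.

Every block contributes a nonnegative amount to $\operatorname{tr}(P\Pi)$, because $P$ is positive semidefinite. Within a good block $C_i$, all angles are at most $30^\circ$, so $0\le P_{jl}\le\theta$. Such a block contributes

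$$\theta\sum_{j,l\in C_i}P_{jl}\ge\sum_{j,l\in C_i}P_{jl}^2=1-\ell_i .$$

Hence

$$\|P-\Pi\|_F^2=2k-2\operatorname{tr}(P\Pi)\le10\Phi+2\sum_i\ell_i\le16\Phi .$$

Since $S-S^\circ=\frac ND(\Pi-P)$ and $N\le2D$, we get $\|S-S^\circ\|_F^2\le64\Phi$. Now apply (2). □

*Proof of theorem 9(ii).* Let $M$ be the incidence matrix of a projective plane of order $n$. Its row and column sums are $n+1$, and $M^\top M=nI+J$. Put

$$U=\frac1{\sqrt n}\Big(M-\frac J{n+1+\sqrt n}\Big).$$

Since $k=(n+1)^2-n$, we have $U\mathbf 1=\mathbf 1$. The matrix $U$ also maps $\mathbf 1^\perp$ isometrically to itself, so it is orthogonal. Its entries lie in $[-n^{-3/2},n^{-1/2}]$.

Stack $q-1$ copies of $I_k$ and one copy of $U$, divide by $\sqrt q$, and call the result $V$. Then $P=VV^\top$ is a projection of rank $k$ with diagonal $\theta$. By (1), its frame has cosines $s_{ij}=-qP_{ij}/(q-1)\le n^{-3/2}/(q-1)$.

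In each of the last $k$ rows of $S$, every off-diagonal entry has absolute value at most $n^{-1/2}/(q-1)$. Each row of the Gram matrix of a simplex sum has $q-1$ entries equal to $-1/(q-1)$. Each of these $k$ rows therefore contributes at least $(1-n^{-1/2})^2/(q-1)$ to $\|S-S^\circ\|_F^2$. □
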